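# Best-Response Bidding in Sponsored Search Can Take Exponential Time to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that learns its auction must predict how advertisers will bid once the auction is deployed. The usual prediction is an equilibrium or, in game-theoretic machine learning (GTML), the stationary distribution of a Markov model of bidding. Either is useful only if bids settle in reasonable time. We study this question for the generalized second-price auction under balanced bidding, the standard best-response rule. It has been known since 2007 that this rule converges to the VCG outcome when advertisers revise their bids in random order. We prove three things. First, with $n$ advertisers and $n$ slots, convergence can take $e^{\Omega(n)}$ revisions, even to a fixed accuracy. Until then the market is caught in recurring bidding wars, and its average revenue falls short of the VCG revenue by a constant fraction. This holds for a fixed click-through curve and all distinct values in a fixed interval, starting from zero, random or truthful bids. Second, a platform that chooses who revises next, using only the bids it has seen, can force convergence in polynomially many revisions. Third, simulation and equilibrium analysis can rank two reserve prices in opposite orders for an exponentially long time.

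## 1 Introduction

In sponsored search, the search engine ranks advertisers by their bids and charges each of them the next bid down for a click. This is the generalized second-price (GSP) auction. Truthful bidding is not optimal in it, so advertisers keep revising their bids in response to one another. Anyone who tunes the auction from data needs to know where these revisions lead and how long they take. Earlier work approaches the matter in three ways.

- One line assumes that the bids are in equilibrium. Edelman, Ostrovsky and Schwarz (2007) and Varian (2007) identified an equilibrium of GSP whose payments equal those of the Vickrey–Clarke–Groves (VCG) mechanism. Lahaie and Pennock (2007), among others, used it to optimize the auction.
- A second line, GTML, fits a Markov model of bid changes and evaluates an auction by simulating that model (He et al. 2013; Tian et al. 2014). Li et al. (2015), the starting point of this paper, prove a generalization bound for this procedure and apply it to GSP with reserve prices. They name best response as one of the behaviors that the Markov model covers, and they assume a mixing rate.
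- A third line proves convergence. Cary et al. (2007; 2014) introduced *balanced bidding*, a best-response rule whose fixed point is the VCG-equivalent equilibrium. Bu, Deng and Qi (2008) studied the same rule under the name forward-looking response. The rule can cycle under simultaneous revisions or a badly chosen order. Under a uniformly random order it converges with probability one.

The third line is the standard dynamic justification for the first, and it is a basic test of the mixing assumption in the second. However, the convergence bound of Cary et al. is doubly exponential in the number of slots. To our knowledge, it has remained open whether polynomial time suffices. Lower bounds for general games (Hart and Mansour 2010) do not settle this, since the GSP equilibrium can be computed by sorting.

We show that polynomial time does not suffice. In the market we construct, with probability $1-e^{-\Omega(n)}$, the bids remain a constant distance from equilibrium for $e^{\Omega(n)}$ revisions. Over that time the average revenue is at most 96% of the VCG revenue (Theorem 3.4). The values may be any distinct numbers in an interval that does not depend on $n$. The bound therefore holds for randomly drawn values and survives perturbation of the values.

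The proof splits the dynamics into two alternating phases. In a *rise*, the advertisers outbid one another for the upper slots until the lowest slot becomes equally attractive. In a *collapse*, they abandon the upper slots. To rebuild the equilibrium prices they would have to leave in increasing order of value, as in an ascending auction. They leave in random order instead, and the resulting prices are low enough to start the next rise.

The order of revisions is thus the cause of the failure, and we show that controlling it is a cure. A rule that looks only at past bids reaches the equilibrium in polynomially many revisions (Theorem 3.5). This also replaces the doubly exponential bound for random order by a singly exponential one.

Sawtooth bid paths resembling Edgeworth cycles (Maskin and Tirole 1988) have been observed in search advertising (Edelman and Ostrovsky 2007; Zhang and Feng 2011). The simultaneous-move counterexample of Cary et al. also has advertisers with similar values moving as a herd. What is new here is that such cycles persist under random order, where convergence is guaranteed.

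## 2 Framework

Table 1 collects the main notation.

### 2.1 GSP Auctions in Sponsored Search

There are $n$ advertisers with distinct positive values per click, and $k\le n$ slots. We number positions **from the bottom**, so that position $j\in\{0,\dots,n-1\}$ has $j$ bids below it. Its click-through rate $\theta_j$ is zero for $j<n-k$, and $0<\theta_{n-k}<\dots<\theta_{n-1}$.

Let $b_{(j)}$ be the $j$-th lowest bid and put $b_{(0)}=0$. Position $j$ pays $b_{(j)}$ per click, so the revenue is
$$\mathrm{Rev}(b)=\sum_{j=0}^{n-1}\theta_j b_{(j)}.$$
Under a reserve price $r$, only advertisers with values above $r$ take part. They fill the slots from the top, and $b_{(0)}=r$. Subtracting $r$ from all values and bids reduces the dynamics to the case $r=0$.

### 2.2 Markov Bidding Behavior Model

At each step, one advertiser is selected independently and uniformly at random. Let $v$ be her value, let $c_1\le\dots\le c_{n-1}$ be the other bids, and put $c_0=0$. She chooses a position $j$ maximizing $\theta_j(v-c_j)$, with ties broken arbitrarily. If the maximum is not positive, she bids $v$. Otherwise she *takes position $j$* by placing the bid $b'$ that satisfies
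$$\theta_{j+1}(v-b')=\theta_j(v-c_j),\qquad\text{where }\theta_n:=2\theta_{n-1}. \tag{1}$$
She is then indifferent between her position and the next one up at the price of her own bid. This rule is balanced bidding. We call $c_j$ the *base* of the step, and we say that a bid is *standing* until its owner is selected again.

Optimality of $j$ gives
$$c_j<b',\qquad\text{and}\qquad b'\le c_{j+1}\ \text{ if } j\le n-2. \tag{2}$$
We also use *single crossing*. If an advertiser weakly prefers a lower slot at some price to a higher slot at another price, then every advertiser with a smaller value strictly prefers it.

The fixed point $b^*$ ranks the advertisers by value. Those without a slot bid their values, and the remaining bids are determined from the bottom up by (1). Its payments are the VCG payments.

### 2.3 Risk and Empirical Risk

Let $b^t$ be the bid profile after step $t$. As in GTML, the risk $\mathcal R(a)$ of an auction $a$ is minus its expected revenue under the stationary distribution of the bids. Its empirical risk after $T$ simulated steps is
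$$\mathcal R_T(a)=-\frac1T\sum_{t=1}^T\mathrm{Rev}(b^t).$$
The generalization error of a learned auction is its risk minus the smallest risk in the class. Balanced bidding is absorbed at $b^*$, so here $\mathcal R(a)=-\mathrm{Rev}(b^*)$.

## 3 Convergence Analysis for Balanced Bidding

We first describe the market and remove the randomness from the problem. We then bound the two phases, combine the bounds, and apply the result to mechanism learning. All proofs are in the supplemental materials that follow the main text.

**The market.** Let $k=n$ be sufficiently large, and set
$$w=\lfloor n/10^4\rfloor,\quad m=\lfloor0.98w\rfloor,\quad q=\lfloor w/10^3\rfloor,\quad \ell=\lfloor q/100\rfloor,\quad B=25n.$$
Fix the absolute constants $D=10^{12}$, $G=10^{22}$ and $\eta=10^{-29}$. They are chosen for ease of checking and are not optimized. Define
$$g_j=\begin{cases}G,&0\le j<m,\\ D,&m\le j<n-\ell,\\ 1,&n-\ell\le j\le n-2,\end{cases}\qquad A(j)=\sum_{i<j}g_i,\qquad \Theta=A(n-1).$$
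The click-through rates are
$$\theta_j=2^{A(j)/\Theta-1}.$$
They run from $1/2$ to $1$ along three geometric pieces, and as a function of $j/n$ they converge to a fixed curve. The values are arbitrary distinct numbers in $[1-\eta,1]$, and the initial bids lie in $[0,1]$.

The *height* of a bid $b$ is $h(b)=-\Theta\log_2(1-b)$, so the bid $1/2$ has height $\Theta$. Let $Q_t(i)$ be the height of the $i$-th lowest bid at time $t$. We track an upper and a lower quantile,
$$H_t=Q_t(n-\ell+1),\qquad L_t=Q_t(q).$$

Put $M=\lfloor\Theta/100\rfloor$. A step is *repeated* in an interval of steps if its advertiser is also selected at another step of that interval. A sequence of selections is *regular* if the following hold.

- **(R1)** Every interval of at most $2w$ steps has at most $q$ repeated steps.
- **(R2)** Every interval of $w$ steps contains at least $0.33w$ disjoint pairs of consecutive steps in which the second advertiser has the smaller value.
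- **(R3)** In every interval of $B$ steps, all but at most $\ell/2$ advertisers are selected.
- **(R4)** In every interval of $M$ steps, all but at most $\ell/G$ advertisers are selected.

**Theorem 3.1.** *For some absolute constant $c>0$, the first $2e^{cn}$ selections are regular with probability at least $1-e^{-cn}$.*

On a regular sequence the analysis is deterministic. The process alternates between two kinds of times.

**Definition.** A time $t$ is *low* if $Q_t(m+1)\le0.7\Theta$. It is *critical* if there is a threshold $Y\ge0.9\Theta$ such that:

- at most $q$ bids have height below $Y$ at time $t$; and
- at most $8q$ of the next $w$ steps have a base of height at least $Y$.

### 3.1 Bound for the Rise

The click-through curve is flattest at the top, so the highest bids can only creep upward. Bids placed further down move in much larger increments and catch up. Nearly all bids therefore gather in a narrow band, which climbs until the lowest slot becomes competitive.

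**Theorem 3.2.** *Suppose that time $t$ is low and the first $t+4\Theta$ selections are regular. Put $t_1=t+B$. Then there is a critical time $t_3\in[t_1+0.28\Theta,\ t_1+3\Theta]$ with the following properties.*

1. *At every time in $[t,t_3]$, either $Q(m+1)\le0.73\Theta$ or $H-L\le2B$.*
2. *The average of $H$ over $(t_1,t_3]$ is at most $0.935\Theta$.*

### 3.2 Bound for the Collapse

At equilibrium, the $m$ lowest bids form a ladder with rungs about $G$ apart, reaching height about $\Theta$. After a critical time, this ladder has to be rebuilt from the bottom.

An advertiser who adds a rung is, by (1), indifferent to paying her own bid for the next position. If the following advertiser has a smaller value, she strictly prefers not to pay it. She fills a slot without adding a rung, and the ladder ends up too short.

**Theorem 3.3.** *Suppose that time $t$ is critical and the first $t+w$ selections are regular. Then time $t+w$ is low. At every time in $[t,t+w]$, at most $q$ bids have heights in $(0.7\Theta,0.9\Theta)$.*

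### 3.3 The Total Time Bound

Combining Theorems 3.1–3.3 gives the main result.

**Theorem 3.4 (exponential lower bound).** *There are absolute constants $c,C>0$ such that the following holds in the market above for all large $n$. Suppose that initially either at least $n/10^4$ bids are at most $1/3$, or all bids are at least $2/3$. Then, with probability at least $1-e^{-cn}$,*
$$\|b^t-b^*\|_\infty>0.01\qquad\text{for all } t\le e^{cn},$$
*and*
$$\frac1T\sum_{t=1}^T\mathrm{Rev}(b^t)\le0.479\,n\qquad\text{for all } T\in[Cn,e^{cn}].$$
*The equilibrium revenue satisfies $\mathrm{Rev}(b^*)\ge0.499\,n$.*

*Remark 1.* The initial condition covers zero bids, truthful bids and, with overwhelming probability, independent uniform bids. It also covers the equilibrium itself after one advertiser in ten thousand drops her bid to zero.

*Remark 2.* The time bound does not require $k=n$. Add $r>0$ to all values and bids, and introduce further advertisers who bid their values, the largest of these values being $r$. They never change their bids, and they act on the others as a reserve price.

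We next consider an arbitrary market. Let $\gamma=\max_{n-k\le j\le n-1}\theta_j/\theta_{j+1}$, let $v_{\max}$ be the largest value, and let $\Delta$ be the smallest difference between two values. Put
$$\Lambda=1+\left\lceil\log_{1/\gamma}\frac{\theta_{n-1}\,v_{\max}}{\theta_{n-k}\,(1-\gamma)\,\Delta}\right\rceil.$$
This is polynomial in $1/(1-\gamma)$ and the bit length of the instance.

**Theorem 3.5 (upper bounds).** *There is a rule for selecting the next advertiser, based only on past bids, under which balanced bidding reaches $b^*$ from any initial bids in $O(n^2\Lambda)$ steps. Under uniformly random selection, the expected time to reach $b^*$ is at most $n^{O(n^2\Lambda)}$.*

In our market $\Lambda=O(n\log n)$. Its expected convergence time therefore lies between $e^{\Omega(n)}$ and $e^{O(n^3\log^2n)}$, while $O(n^3\log n)$ scheduled revisions suffice.

### 3.4 Application to Learning Reserve Prices

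We consider two versions of the bidding chain, both started from truthful bids. The first is the chain studied so far. In the second, each step is replaced with probability $\xi$ by a restart from truthful bids, which makes the chain uniformly ergodic.

**Corollary 3.6.** *In the market above there is a reserve price $r$ such that the following hold for the class of two auctions with reserve prices $0$ and $r$, after decreasing $c$ if necessary.*

1. *Without restarts, minimizing $\mathcal R_T$ has generalization error at least $0.009n$ for every $T\in[Cn,e^{cn}]$, with probability at least $1-e^{-cn}$.*
2. *With restart probability $\xi\in[e^{-cn/2},c/n]$, choosing the auction with the larger equilibrium revenue has generalization error at least $0.009n$.*

In the first part the behavior model is known exactly, so all of the error is mechanism learning error in the sense of Li et al. (2015). This does not contradict their bound, which is stated for a stationary chain on a finite behavior space. It shows that an extension to balanced bidding from natural initial bids needs exponentially long simulations.

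The second part supports the motivation for GTML. Even exponentially rare disturbances can make the equilibrium a wrong prediction of long-run revenue.

## 4 Conclusion and Future Work

Balanced bidding in GSP converges under random revisions, but it can take exponential time, and the transient has a different average revenue from the limit. Scheduling the revisions restores fast convergence.

Our lower bound is asymptotic and its constants are very large, so it does not describe a page with ten slots. It also uses a click-through curve that is much flatter at the top than at the bottom. Whether convergence is polynomial for purely geometric click-through rates remains open, as does the exact exponent in the worst case.

| Notation | Meaning |
|---|---|
| $\theta_j,\ c_j$ | click-through rate of position $j$, and its price for the selected advertiser |
| $b^t,\ b^*$ | bids at time $t$, and equilibrium bids |
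| $A(j),\ g_j,\ \Theta$ | rescaled log click-through rate, its increments, and its maximum |
| $h(b),\ Q_t(i)$ | height of a bid, and the $i$-th lowest height |
| $H_t,\ L_t$ | the $\ell$-th highest and $q$-th lowest heights |
| $m,\ \ell$ | sizes of the bottom and top pieces of the curve |
| $w,\ B,\ M$ | interval lengths in (R1)–(R4) |

*Table 1: Notation.*

## Supplemental Materials

In Sections A–D, $n$ is large enough that
$$Dq\ge2000B,\quad D\ell\ge30B,\quad DB\le\Theta/10^4,\quad Gq\le\Theta/500,\quad 20\eta\Theta\le\ell,\quad D\le\ell.$$
We also have $\Theta-Dn\le Gm\le\Theta$.

### A Preliminaries

**Proof of Theorem 3.1.** We use McDiarmid's (1989) inequality. If a function of $N$ independent variables changes by at most $3$ when one variable changes, then it deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/(9N)}$.

For (R1), it suffices to treat intervals of exactly $2w$ steps. The expected number of repeated steps is at most $4w^2/n\le4w/10^4$.

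For (R2), count the steps whose advertiser has a larger value than those of both neighboring steps in the interval. Their expected number is $(1/3-o(1))w$. No two of them are adjacent, so pairing each with its successor gives disjoint pairs.

For (R3) and (R4), the expected numbers of unselected advertisers are at most $ne^{-25}<\ell/4$ and $ne^{-M/n}<\ell/(2G)$, respectively.

Each count depends on $O(n)$ selections and changes by at most $3$ with one selection. A failure requires a deviation of $\Omega(n)$. A union bound over intervals proves the theorem for small enough $c$. ∎

Consider a step that takes position $j$. Before the step, $Q(i)\le h(c_i)\le Q(i+1)$. After it, $Q(i)=h(c_i)$ for $i\le j$, by (2). Hence:

> $(\ast)$ A step that takes a position $j\ge i$ does not decrease $Q(i)$, and its bid has height at least the new $Q(i)$.

For an advertiser with value $v$, put $h_v(b)=-\Theta\log_2(1-b/v)$ if $b<v$, and $h_v(b)=\infty$ otherwise. She maximizes the *score* $A(j)-h_v(c_j)$. Position $0$ has score $0$, so she always takes a position.

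Let $\kappa=20\eta$. The ratio of derivatives $h_v'/h'=(1-b)/(v-b)$ is at least $1$ on $[0,v)$ and at most $1+\kappa$ on $[0,0.9]$. In particular, $h\le h_v\le h+\ell$ for bids of height at most $\Theta$.

**Lemma A.1 (one step).** *Suppose that a step takes position $j$ with bid $b'$.*

*(a) For $i\le j$, $h(c_j)-h(c_i)\le A(j)-A(i)$. In particular, $h(c_j)\le A(j)$.*

*(b) If $j\le n-2$, then $g_j/(1+\kappa)\le h(b')-h(c_j)\le g_j$ and $h(b')\le\Theta$. Moreover, $h(c_i)-h(b')\ge0.99\,(A(i)-A(j+1))$ for all $i>j$.*

*(c) If $j=n-1$, then $h(b')\ge h(c_j)+\Theta-\ell$.*

*Proof.* Optimality gives (a) for $h_v$, and differences of $h$ are no larger. Thus $c_j\le1/2$.

In case (b), equation (1) says $h_v(b')=h_v(c_j)+g_j$, and optimality gives $h_v(c_i)-h_v(b')\ge A(i)-A(j+1)$. The derivative bounds now give the claims, except for the last one when $c_i>0.9$. In that case $h(c_i)>3\Theta$, and it is immediate.

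In case (c), $h_v(b')=h_v(c_j)+\Theta$ and $b'\le3/4$. ∎

**Lemma A.2 (ceiling).** *Fix a time $t$ and $1\le i\le n-1$. For every $s\ge0$ there is a number $Z\le Q_t(i)+g_{i-1}(s+n-i)$ such that, at time $t+s$, at most $n-i$ bids have height above $Z$, and at most one of these was placed after time $t$.*

*Proof.* Write $g=g_{i-1}$ and start with $Z=Q_t(i)$. Let $N$ be the number of bids above $Z$. We maintain $N\le n-i$ while $Z+gN$ grows by at most $g$ per step.

Consider a step that takes position $j$, and let $j'$ be the number of other bids of height at most $Z$. Then $j'\ge i-1$. If $j<j'$, the new bid has height at most $Z$ by (2), and we keep $Z$.

If $j\ge j'$, Lemma A.1(a) gives $h(c_j)\le Z+g(j-j')$, because the increments are nonincreasing. There are two cases.

- If $j\le n-2$, increase $Z$ by $g(j-j'+1)$. The new bid is not above the new $Z$, and $N$ falls by at least $j-j'$.
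- If $j=n-1$, increase $Z$ by $g(j-j')$, which is at most $gN$. Only the new bid can be above the new $Z$.

Both invariants are preserved. A new bid can exceed $Z$ only in the last case, and then no other bid does. ∎

Taking $i=n-\ell+1$ gives
$$H_{t+s}\le H_t+s+\ell. \tag{3}$$

Call a bid placed at step $t$ *leading* if its height is at least $H_t-D$, and *trailing* otherwise. By (3),
$$\text{a leading bid placed at step } t \text{ has height at least } H_{t+s}-s-2\ell\ \text{ for all } s\ge0. \tag{4}$$

**Lemma A.3 (spacing).** *At any time, an interval of heights of length $y$ contains at most $2+2.03y$ standing bids that were placed by steps taking positions $j\le n-2$. It contains at most $2+2.03y/D$ standing trailing bids.*

*Proof.* Put $d=1$ for the first claim and $d=D$ for the second. We show that when such a bid is placed, at most one other bid is at distance less than $0.99d$ from it.

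By Lemma A.1(b), the bids $c_i$ with $i\le j$ are at least $0.99g_j$ below it, and those with $i\ge j+2$ are at least $0.99g_{j+1}$ above it. This settles the case $d=1$.

A trailing bid has $j\le n-\ell-1$, so $g_j\ge D$. Also $g_{j+1}\ge D$ unless $j=n-\ell-1$. In that case $h(c_{j+1})$ is the new value of $H$, which is more than $D$ above the bid.

A half-open interval of length $0.99d$ therefore cannot contain three standing bids of the given kind, as one sees by considering the last of them to be placed. Cover the given interval by such intervals. ∎

### B Proof of Theorem 3.2

**Step 1: the high bids disappear.** Apply Lemma A.2 with $i=m+1$, so that $g_{i-1}=D$. On $[t,t_1]$ the ceiling is at most $0.7\Theta+2DB\le0.71\Theta$, and hence so is $Q(m+1)$. By (R3), at most $\ell/2+1<\ell$ bids are above the ceiling at time $t_1$. Thus $H_{t_1}\le0.71\Theta$.

Let $t_2=t_1+M$. Let $t_3$ be the first time after $t_1$ at which $H\ge\Theta-5\ell$, capped at $t_1+3\Theta$. Step 4 will show that the cap is not reached. By (3),
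$$H\le0.73\Theta\ \text{ on }[t_1,t_2],\qquad H\le\Theta-3\ell\ \text{ on }[t_1,t_3],\qquad t_3-t_2\ge0.279\Theta. \tag{5}$$

**Step 2: the bids gather.** Let $\tau\in[t_2,t_3]$, and suppose that all positions taken in $(t_1,\tau]$ are at least $q$. We claim that
$$H_\tau-L_\tau\le2B. \tag{6}$$

Consider a block of $B$ steps in $(t_1,\tau]$. By (R3), at least $q/2$ of the $q$ lowest bids at the end of the block were placed during it. By $(\ast)$, their heights lie between the initial and final values of $L$.

If one of them is leading, (4) gives $H-L\le B+2\ell\le2B$ at the end of the block. If all are trailing, Lemma A.3 shows that $L$ has grown by at least $Dq/5\ge400B$, while $H$ has grown by at most $2B$.

So a block turns a gap $H-L=x$ into a gap of at most $\max(x-200B,\,2B)$. The gap never exceeds $\Theta$ on $[t_1,t_3]$, and at least $\Theta/(200B)$ consecutive blocks fit between $t_1$ and $\tau$, with the last one ending at $\tau$. This proves (6).

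**Step 3: all positions taken in $(t_1,t_3]$ are at least $q$.** We use induction. Consider step $\tau+1$, where $t_1\le\tau<t_3$. Since $h(c_{n-\ell})\le H_\tau$, position $n-\ell$ has score at least $\Theta-H_\tau-2\ell$.

If $H_\tau\le0.9\Theta$, this exceeds $Gq$, which bounds the score of every position below $q$.

If $H_\tau>0.9\Theta$, then $\tau-t_1\ge0.18\Theta$ by (3). Hence (6) holds throughout the last $M$ steps. By $(\ast)$, (6) and (3), each bid placed in those steps has height at least
$$H_\tau-M-\ell-2B\ge0.8\Theta.$$
By (R4), at most $\ell/G$ bids now have height below $0.8\Theta$. A position $j\le\ell/G$ has score at most $\ell$. A position with $\ell/G<j<q$ has score at most $Gq-0.8\Theta<0$. Position $n-\ell$ has score greater than $3\ell$, so neither kind is taken.

This completes the induction. Thus (6) holds on all of $[t_2,t_3]$. Together with Step 1 and (5), this proves property 1.

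**Step 4: the band climbs.** No step in $(t_2,t_3]$ takes a position $j\in[q,n-2\ell]$. Otherwise Lemma A.1(b) would give
$$2B\ge H-L\ge h(c_{n-\ell})-h(c_j)\ge0.99D\ell,$$
which is false. All positions taken in $(t_2,t_3]$ therefore exceed $n-2\ell$.

Put $P=Q(n-2\ell)$ and consider $w$ consecutive steps in $(t_2,t_3]$. By (R1), at least $w-q-2\ell$ of their bids are standing at the end and are among the $n-2\ell$ lowest. By $(\ast)$, their heights lie between the initial and final values of $P$. None was placed at position $n-1$, by Lemma A.1(c) and (5). Lemma A.3 shows that $P$ has grown by at least $0.49w$.

Since $0\le P\le\Theta$, we get $t_3-t_2\le2.1\Theta$, so the cap is not reached. For $\tau\in[t_2,t_3]$ we also get
$$H_\tau\le P_\tau+2B\le\Theta-0.49(t_3-\tau)+3B.$$
By (5), the average of the right side over $(t_2,t_3]$ is at most $0.935\Theta$. Since $H\le0.73\Theta$ on $[t_1,t_2]$, property 2 follows.

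**Step 5: time $t_3$ is critical.** Take $Y=\Theta-3B$. By (6), fewer than $q$ bids have height below $Y$ at time $t_3$. In this step, "repeated" refers to the interval $(t_3-w,t_3+w]$.

At least $q$ of the last $2q$ steps up to $t_3$ are not repeated, so their bids stand through time $t_3+w$. By $(\ast)$, (6) and (3), these bids have height at least $\Theta-3B$. By Lemma A.3, at most $2+6.09B/D<\ell$ of them are trailing. Hence at least $2\ell$ are leading, and by (4) these have height at least $\Theta-3q$.

Now consider a step in $(t_3,t_3+w]$ whose base has height at least $Y$. By Lemma A.1(a), its position satisfies $A(j)\ge\Theta-3B$, so $j>n-2\ell$. The leading bids just found then force its base to have height at least $\Theta-3q$. We count these steps.

- At most $q$ are repeated.
- The unrepeated ones with $j\le n-2$ leave standing bids with heights in $[\Theta-3q,\Theta]$. By Lemma A.3, there are at most $2+6.09q$ of them.
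- At most one unrepeated step has $j=n-1$. Its bid has height above $\Theta$ by Lemma A.1(c). While that bid stands, no other advertiser takes position $n-1$, by Lemma A.1(a).

The total is at most $8q$. ∎

### C Proof of Theorem 3.3

Consider the $w$ steps after time $t$. Call a step a *drop* if its base has height below $Y$. Call a bid a *straggler* if it is standing at time $t$ with height below $Y$. There are at most $q$ stragglers.

Every bid of height below $Y$ is either a straggler or was placed by a drop. In particular, a drop takes a position $j\le q+w<n-1$.

Let $Z$ be the greatest height of a bid placed by a drop so far, with $Z=0$ initially. A *raise* is a drop that increases $Z$. It *passes* a standing straggler if the straggler's height is above the old $Z$ and at most the new $Z$. Each straggler is passed at most once.

**The size of a raise.** Suppose a raise takes position $j$, and let $j'$ be the number of other bids of height at most the old $Z$. By (2), $j\ge j'$. The bids $c_{j'+1},\dots,c_j$ have heights strictly between the old $Z$ and $Y$. They are therefore stragglers, and this raise passes them. By Lemma A.1(a) and (b), $Z$ grows by at most $G(j-j'+1)$. Summing over raises gives
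$$Z\le G\,(\text{number of raises}+q). \tag{7}$$

**The number of raises.** Take the disjoint pairs given by (R2). Discard a pair if its second step is repeated. Among the rest, discard a pair if its second advertiser held a straggler, or if either step passes a straggler. This discards at most $3q$ pairs. We claim that the two steps of a remaining pair are not both raises.

Suppose the first step is a raise that takes position $j$ with bid $b'$. The second advertiser still holds her bid from time $t$, which has height at least $Y$. That bid is therefore not one of $c_1,\dots,c_j$. She faces the same price $c_j$ for position $j$, and the price $b'$ for position $j+1$.

By (1), the first advertiser is indifferent between these two options. The second has a smaller value, so by single crossing she does not take position $j+1$.

If she takes a position at most $j$, her bid is at most $b'$ by (2), and her step is not a raise. If she takes a position at least $j+2$ by a drop, her base is another bid, at least as large as $b'$ and of height below $Y$. Earlier drops placed only bids smaller than $b'$. Her base is thus a straggler passed by one of the two steps, and we discarded such pairs. This proves the claim.

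There are consequently at most $0.67w+3q$ raises. By (7),
$$Z\le G(0.67w+4q)\le0.674\,Gw\le0.69\,Gm<0.7\Theta.$$

At least $w-8q-q\ge m+1$ steps are unrepeated drops. Their bids are standing at time $t+w$ and have height at most $Z$, so that time is low. Throughout the interval, only stragglers can have heights in $(0.7\Theta,0.9\Theta)$. ∎

### D Proofs of Theorem 3.4 and Corollary 3.6

**Proof of Theorem 3.4.** Assume that the selections are regular, as in Theorem 3.1. Under the first initial condition, time $0$ is low, since $h(1/3)<0.7\Theta$. Under the second, time $0$ is critical with $Y=1.1\Theta$, by Lemma A.1(a). Theorems 3.2 and 3.3 then apply alternately and cover all times up to $e^{cn}$.

*Distance from equilibrium.* Applying Lemma A.1(b) at the fixed point gives
$$A(i)-\ell\le h(b^*_{(i)})\le A(i)\qquad\text{for } i\le n-1. \tag{8}$$
Suppose $\|b-b^*\|_\infty\le0.01$. The order statistics then also differ by at most $0.01$. Since $h'\le3\Theta$ on $[0,0.51]$, we get $|Q(i)-A(i)|\le0.04\Theta$ for all $i\le n-1$. It follows that:

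- $Q(m+1)\ge0.95\Theta$;
- $H-L\ge0.9\Theta$;
- $Q(i)\in(0.7\Theta,0.9\Theta)$ for all $i\in[0.75m,0.85m]$, a range containing more than $q$ indices.

The first two statements together are impossible during a rise, and the third is impossible during a collapse.

*Revenue.* By (8), $\mathrm{Rev}(b^*)\ge(n-m)\,\theta_m\,b^*_{(m)}\ge0.499n$. At every time, revenue is at most $n$, and also
$$\mathrm{Rev}(b^t)\le n\bigl(1-2^{-H_t/\Theta}\bigr)+\ell.$$
By concavity and Theorem 3.2, the average revenue over each complete interval $(t_1,t_3]$ is at most $n(1-2^{-0.935})+\ell\le0.477n$.

These intervals have lengths between $0.28\Theta$ and $3\Theta$. Each is preceded by at most $B+w$ other steps. For $T\ge10^4\Theta$, the complete intervals therefore cover all but a $0.002$ fraction of the first $T$ steps. The average revenue is at most $0.479n$. Since $\Theta=O(n)$, the theorem follows. ∎

**Proof of Corollary 3.6.** Choose $r\in[1-\eta,1]$ so that exactly $\lfloor0.49n\rfloor$ values exceed it. Under this reserve price, every occupied slot has click-through rate at least $\theta_m\ge0.9999$ and a price in $[r,1]$. The revenue lies in $[0.489n,0.49n]$ at all times.

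Without restarts, reserve price $0$ has stationary revenue at least $0.499n$ but empirical revenue at most $0.479n$. Minimizing the empirical risk selects $r$, which proves part 1.

With restarts, the stationary revenue at reserve price $0$ can be written in terms of the chain without restarts as
$$\sum_{t\ge0}\xi(1-\xi)^t\,\mathbb E\,\mathrm{Rev}(b^t)=\sum_{T\ge1}\xi^2T(1-\xi)^{T-1}\;\mathbb E\Bigl[\frac1T\sum_{t<T}\mathrm{Rev}(b^t)\Bigr].$$
The weights on the right sum to one. Those with $T\le Cn+1$ total at most $10^{-4}$ if $c$ is small, and those with $T>e^{cn}$ total $o(1)$. The term $t=0$ contributes at most $\xi n$. By Theorem 3.4, the stationary revenue is at most $0.48n$. Comparing equilibrium revenues nevertheless selects reserve price $0$, which proves part 2. ∎

### E Proof of Theorem 3.5

Deducing convergence under random order from one favorable order is the method of Cary et al. (2007) and Bu, Deng and Qi (2008), who also use the idea of selecting low bidders first. We construct an order of polynomial length.

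By (2), the platform can tell from a new bid whether a slot was taken, and which one. By (1), an advertiser who takes a slot with base $c$ bids $b'$ with
$$v-b'\le\gamma(v-c). \tag{9}$$
Begin by selecting everyone once. From then on, no bid exceeds its owner's value.

**Stage 1: removing the losers.** Put all advertisers in a *pool*. While the pool has more than $k$ members, select the member with the lowest bid. If she takes no slot, remove her from the pool.

At all times, at least $k$ pool bids are as large as every bid outside the pool. Indeed, each step preserves the $k$ highest other pool bids, which are the slot prices that the selected advertiser faces. If she is removed, she bids her value, and it is at most all of these prices. This also shows that only advertisers outside the top $k$ values are removed.

Let $x$ be the smallest value in the pool and $\mu$ the lowest pool bid. Until the next removal, (9) shows that $\mu$ does not decrease and that $x-\mu$ shrinks by a factor $\gamma$ every $n$ steps. After $n\Lambda$ steps, $x-\mu\le(1-\gamma)\Delta$.

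From then on, any member with value above $x$ who takes a slot bids more than $x$, and is not selected again before the next removal. The member with value $x$ is never selected twice in a row, since her new bid exceeds her base. She is removed once all other pool bids exceed $x$. So a removal occurs within $2n$ further steps, and the stage takes $O(n^2\Lambda)$ steps.

At the end, the losers bid their values. The largest of these acts as a reserve price, and all pool bids are at least that price. Subtract it and renumber the slots as $0,\dots,k-1$. The losers are never selected again.

**Stage 2: sorting the winners.** We move advertisers from the pool to a *stack*, which is initially empty. Between rounds, the stack has values $x_1<\dots<x_s$ and holds the $s$ lowest bids $p_1,\dots,p_s$, where
$$p_0=0,\qquad \theta_ap_a=\theta_{a-1}p_{a-1}+(\theta_a-\theta_{a-1})x_a.$$
This is the recursion given by (1). For every value $y$, it implies
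$$\theta_a(y-p_a)-\theta_{a-1}(y-p_{a-1})=(\theta_a-\theta_{a-1})(y-x_a). \tag{10}$$

We name advertisers by their values. An advertiser *escapes* if her base is a pool bid. She then joins or stays in the pool, and the round ends. While the pool is nonempty, perform the following round.

1. If $s\ge1$, select $x_s$. Unless she escapes, (10) shows that she keeps position $s-1$ and her bid.
2. Select the pool member $y$ with the lowest bid. Unless she escapes, (10) shows that she takes position $i=|\{a:x_a<y\}|$. Move her to the stack.
3. Select $x_{i+1},\dots,x_s$ in this order.

We claim that in part 3 each $x_a$ takes position $a$, so that the stack is restored with one more member. By induction, when $x_a$ is selected, the $a$ lowest other bids form a stack with values $x_1,\dots,x_i,y,x_{i+1},\dots,x_{a-1}$. Its top bid $p'_a$ is smaller than $p_a$. By (10), she strictly prefers position $a$ to all lower positions.

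Positions $a+1,\dots,s$ cost her $p_{a+1},\dots,p_s$. By (10), none is better than position $a$ at price $p_a$.

Positions above $s$ have the same prices that $x_s$ faced in part 1. There $x_s$ weakly preferred position $s-1$ at price $p_{s-1}$ to all of them. For her this option is equivalent to position $s$ at price $p_s$. By single crossing, $x_a$ also weakly prefers position $s$ at price $p_s$ to all of them, and by (10) this is no better for her than position $a$ at price $p_a$. Since $p'_a<p_a$, the claim follows.

It remains to count escapes. The lowest pool bid $\mu$ never decreases. When an advertiser with value $v$ escapes, comparison with position $0$ gives
$$v-\mu\ge v\,\theta_0/\theta_{k-1}.$$
Her new bid satisfies $v-b'\le\gamma(v-\mu)$ by (9), and she is next selected only when $\mu=b'$. So $v-\mu$ shrinks by a factor $\gamma$ between her consecutive escapes, and she escapes at most $\Lambda$ times.

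An escape shrinks the stack by at most one, and every other round enlarges it by one. There are thus $O(k\Lambda)$ rounds, each of $O(k)$ steps. When the pool is empty, the bids are $b^*$.

Finally, let $R=O(n^2\Lambda)$ bound the length of the whole procedure. From any profile, uniformly random selection follows it with probability at least $n^{-R}$. Since $b^*$ is a fixed point, the expected time to reach it is at most $Rn^R$. ∎
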